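# The optimal window in the variational formula for constrained exponential random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the conditional normalization constant of a dense exponential random graph on $N$ vertices with its variational approximation, under arbitrary constraints on the densities of finitely many fixed subgraphs. For parameters of size $o(N)$, each bounds the other up to $o(1)$ once the constraints are relaxed by any amount $\delta\gg 1/N$. The same holds for uniform hypergraphs. For graphs, both bounds can fail when $\delta$ is a small multiple of $1/N$.

## 1. Introduction

A constrained exponential random graph is obtained by confining some subgraph densities to a window and weighting the remaining graphs exponentially. We set up the model for $r$-uniform hypergraphs, $r\ge2$, since this requires no additional argument. The case of main interest is $r=2$.

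Let $n=\binom Nr$ and index $x\in[0,1]^n$ by the $r$-subsets of $[N]$, with $x$ equal to zero on tuples that have a repeated entry. The points of $\{0,1\}^n$ are the simple $r$-graphs on $[N]$. We identify an $r$-graph $H$ on $[k]$ with its edge set, and write
$$x^{\phi(H)}=\prod_{e\in H}x_{\phi(e)},\qquad t(H,x)=N^{-k}\sum_{\phi:[k]\to[N]}x^{\phi(H)}.$$
Fix $H_1,\dots,H_s$ and let $\tau(x)=(t(H_1,x),\dots,t(H_s,x))$. Let $R\subseteq\mathbb R^s$ be any set, and let $\Phi:\mathbb R^s\to\mathbb R$ be $B$-Lipschitz for the supremum norm. The conditional normalization constant is
$$\psi_N(\Phi,R)=N^{-r}\log\sum_{x\in\{0,1\}^n:\ \tau(x)\in R}\exp\big(N^r\Phi(\tau(x))\big).\tag{1.1}$$
Its variational approximation is
$$\Psi_N(\Phi,R)=\sup_{x\in[0,1]^n:\ \tau(x)\in R}\big(\Phi(\tau(x))-N^{-r}I(x)\big),\tag{1.2}$$
where $I(x)=\sum_e I(x_e)$ and $I(z)=z\log z+(1-z)\log(1-z)$. Either quantity is $-\infty$ if its constraint cannot be met. The choice $\Phi(z)=\zeta\cdot z$, with a window on the edge density, is the model of Kenyon and Yin [14]. The choice $\Phi=0$ is the microcanonical ensemble of Radin and Sadun [17].

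When $r=2$ and the model does not vary with $N$, the comparison of (1.1) and (1.2) rests on the work of Chatterjee and Varadhan [8] and Chatterjee and Diaconis [7]. Building on Chatterjee and Dembo [6], Yin [18] gave error bounds for finite $N$. They require the window to be moved by an amount of order $N^{-1/\kappa}$ with $\kappa>8$. She treated the edge constraint and noted that her argument extends to other subgraphs.

Moving an edge window has a predictable effect. For general constraints the variational value can be very sensitive to the window, and the required displacement is the resolution of the whole approximation. We ask how small it can be.

The answer is $1/N$. Write $R^\delta=R+[-\delta,\delta]^s$. Theorem 5.1 implies that, for fixed $H_1,\dots,H_s$, if $B=o(N)$ and $N\delta\to\infty$, then
$$\psi_N(\Phi,R)\le\Psi_N(\Phi,R^\delta)+o(1),\qquad \Psi_N(\Phi,R)\le\psi_N(\Phi,R^\delta)+o(1),\tag{1.3}$$
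uniformly in $\Phi$ and $R$. No regularity of the constraints or of the optimizers is assumed. In particular, every $\kappa>1$ is admissible. Theorem 5.2 shows that, for a family of six graphs and $\Phi=0$, each inequality in (1.3) can fail when $\delta$ is a small multiple of $1/N$.

Section 2 explains why earlier methods stop at $\delta=N^{-1/2}$. Section 3 finds a weakly correlated measure of nearly full entropy on an arbitrary subset of the cube. Section 4 converts its remaining correlations into edge weights, and Section 5 derives the two theorems.

## 2. Overview of earlier results

The results in this section concern graphs and are quoted only for comparison.

**Theorem 2.1** (upper bound in Theorem 4.1 of [18]). *Let $H_1$ be an edge, $R=\{z:|z_1-e|\le t\}$, $\Phi(z)=\zeta\cdot z$, $B=1+\sum_a|\zeta_a|$ and $\kappa>8$. Then*
$$\psi_N(\Phi,R)\le\Psi_N(\Phi,R^{CN^{-1/\kappa}})+CB^{8/5}N^{\frac{8-\kappa}{5\kappa}}(\log N)^{1/5}\Big(1+\frac{\log B}{\log N}\Big)+CB^2N^{\frac{2-\kappa}{2\kappa}}.$$

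The proof uses the low complexity gradient condition of [6]. Eldan [11] replaced that condition by a bound on Gaussian width, and Augeri obtained a dimension-free estimate.

**Theorem 2.2** (Theorem 2.6 of [3]). *If $f$ is continuously differentiable and $\varepsilon$ is uniform on $\{-1,1\}^n$, then*
$$\log\sum_{x\in\{0,1\}^n}e^{f(x)}\le\sup_{x\in[0,1]^n}(f(x)-I(x))+C\,\mathbb E\sup_{x\in[0,1]^n}\langle\nabla f(x),\varepsilon\rangle .$$

For $f=N^2t(H,\cdot)$ the last term is $O(N^{3/2})$ [11]. This allows parameters of size $o(N^{1/2})$, and the accompanying tail bound [3, Theorem 2.12] moves the constraint by order $N^{-1/2}$. Width estimates also underlie the recent treatment of cubic Hamiltonians in [16].

Cook and Dembo [9] and Cook, Dembo and Pham [10] instead cover the cube by convex sets that are small in a spectral or cut-type norm. Their method handles several constraints at once. In the dense case, a cover of this kind at accuracy $\delta$ has logarithmic size about $N\delta^{-2}$, so it too needs $\delta\gg N^{-1/2}$.

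A third approach decomposes a measure into weakly correlated pieces and takes $x$ to be the mean of a piece [12, 13, 15]. Here the obstruction is concrete. The random graph in the proof of Theorem 5.2 has all edge probabilities equal to $1/2$ and only weak dependence, yet its expected triangle density exceeds $1/8$ by order $N^{-1/2}$. To pass this scale we will choose $x$ different from the mean.

Several of these works also treat sparse graphs, about which we make no claim. For wide windows and bounded parameters, their error terms can be smaller than ours.

## 3. Nonlinear large deviations

Our first result concerns an arbitrary constraint on the cube. For a multilinear polynomial $P$ and a set $S$ of coordinates, let $\partial_SP$ be the mixed derivative in those coordinates.

**Theorem 3.1.** *Let $\mathcal A\subseteq\{0,1\}^n$ be nonempty and let $0<p\le1/2$. There is a random vector $X$ with values in $\mathcal A$ and mean $m$ such that:*

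1. *$-I(m)\ge\log|\mathcal A|-17pn$;*
2. *$m_e\in\{0,1\}\cup[p,1-p]$ for every $e$;*
3. *every multilinear polynomial $P$ satisfies*
$$\operatorname{Var}P(X)\le\sum_{S\ne\emptyset}p^{-|S|}\,\mathbb E\big(\partial_SP(X)\big)^2.\tag{3.1}$$

Paying entropy to gain concentration is the theme of the decompositions of Austin [4] and Eldan [12]. The proof below uses the known relation between maximal correlation and the second variation of a difference of entropies; see [1, 2].

*Proof.* For $X$ with law $\nu$ on $\mathcal A$, let $Y=X+p^{-1/2}g$, where $g$ is an independent standard Gaussian vector. Comparison with a Gaussian centered at $(1/2,\dots,1/2)$ bounds the mutual information by $\mathrm{MI}(X;Y)\le pn/8$.

Let $\chi(z)=-8z\log(1+p/z)$, with $\chi(0)=0$. Then
$$-8p\le\chi\le0,\qquad \chi''(z)=\frac{8p^2}{z(z+p)^2}.$$
Choose $\nu$ to maximize the continuous functional
$$\operatorname{Ent}(\nu)-2\,\mathrm{MI}(X;Y)+\sum_e\big(\chi(m_e)+\chi(1-m_e)\big),$$
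where $\operatorname{Ent}$ is Shannon entropy. Comparison with the uniform measure gives $\operatorname{Ent}(\nu)\ge\log|\mathcal A|-17pn$. Subadditivity of entropy proves (1).

Let $u=u(X)$ have mean zero, and replace $\nu$ by $(1+\epsilon u)\nu$. This multiplies the density of $Y$ by $1+\epsilon\,\mathbb E[u\mid Y]$. The second derivative of the functional at $\epsilon=0$ is nonpositive, so
$$2\,\mathbb E\big(\mathbb E[u\mid Y]\big)^2+\sum_{e:\,0<m_e<1}\big(\chi''(m_e)+\chi''(1-m_e)\big)(\mathbb E\,uX_e)^2\le\mathbb Eu^2.\tag{3.2}$$
If $0<m_e<p$, the choice $u=X_e-m_e$ gives $\chi''(m_e)m_e(1-m_e)\le1$. This is impossible, since $m_e\chi''(m_e)>2$ and $1-m_e>1/2$. By symmetry, (2) follows.

Now take $u=P(X)-\mathbb EP(X)$. Multilinearity gives $\mathbb E[P(Y)\mid X]=P(X)$. Hence, by (3.2),
$$\mathbb Eu^2=\operatorname{Cov}\big(\mathbb E[u\mid Y],P(Y)\big)\le\big(\tfrac12\,\mathbb Eu^2\cdot\operatorname{Var}P(Y)\big)^{1/2}.$$
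Expanding $P(Y)$ about $X$, we obtain
$$2\operatorname{Var}P(X)\le\operatorname{Var}P(Y)=\operatorname{Var}P(X)+\sum_{S\neq\emptyset}p^{-|S|}\,\mathbb E(\partial_SP(X))^2.\qquad\square$$

We return to $n=\binom Nr$. By adding isolated vertices, we may assume that every $H_a$ has vertex set $[k]$, with $k\ge r+2$. For an edge set $F$, let $V(F)$ be the union of its edges.

From now on, $C$ denotes constants depending only on $r,k,s$. We write $a\lesssim b$, or $a=O_*(b)$, if $|a|\le Cp^{-C}b$. For $N\ge2k$, let $\operatorname{Av}$ denote the average over injections $\phi:[k]\to[N]$. Let $\operatorname{Av}[\,\cdot\mid U]$ be the same average with the restriction of $\phi$ to $U\subseteq[k]$ held fixed.

**Lemma 3.2.** *Let $X$ be as in Theorem 3.1, let $Z=X-m$, and let $N\ge2k$. For every $r$-graph $F$ on $[k]$ and every $e\in F$,*
$$\operatorname{Av}\big[(\mathbb EZ^{\phi(F)})^2\mid e\big]\lesssim 1/N.\tag{3.3}$$
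*For every $r$-graph $H$ on $[k]$,*
$$\mathbb E\,t(H,X)=t(H,m)+\sum_{F\subseteq H:\ |V(F)|=r+1}\operatorname{Av}\big[m^{\phi(H\setminus F)}\,\mathbb EZ^{\phi(F)}\big]+O_*(1/N).\tag{3.4}$$

For graphs, the sum runs over the two-stars and triangles in $H$.

*Proof.* Abbreviate $Z^{\phi(F)}$ to $Z^F$. For deterministic coefficients $\alpha(\phi)$, the polynomial $P=\operatorname{Av}[\alpha Z^F\mid U]$ is multilinear.

The derivative $\partial_SP$ has one term for each $F'\subseteq F$ and each extension $\phi'$ of $\phi|_U$ to $U'=U\cup V(F')$ with $\phi'(F')=S$. There are at most $C$ such terms. Each equals $\operatorname{Av}[\alpha Z^{F\setminus F'}\mid U']$ times the conditional probability of $\phi'$, which is of order $N^{-|U'\setminus U|}$. Thus (3.1) yields
$$\operatorname{Var}P\lesssim\sum_{\emptyset\ne F'\subseteq F}N^{-|U'\setminus U|}\ \mathbb E\operatorname{Av}\Big[\operatorname{Av}[\alpha Z^{F\setminus F'}\mid U']^2\Bigm| U\Big].\tag{3.5}$$
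If no edge of $F$ lies inside $U$, then $|Z_e|\le1$ gives
$$\operatorname{Var}P\lesssim N^{-1}\operatorname{Av}[\alpha^2\mid U].\tag{3.6}$$

To prove (3.3), take $\alpha=\mathbb EZ^F$ and apply (3.6) to $F\setminus\{e\}$ with $U=e$:
$$\operatorname{Av}[\alpha^2\mid e]=\operatorname{Cov}\big(Z_{\phi(e)},\operatorname{Av}[\alpha Z^{F\setminus\{e\}}\mid e]\big)\lesssim\big(N^{-1}\operatorname{Av}[\alpha^2\mid e]\big)^{1/2}.$$

For the rest of the proof let $|\alpha|\le1$. If some edge of $F$ does not lie inside $U$, then
$$\mathbb E\operatorname{Av}\big[\operatorname{Av}[\alpha Z^F\mid U]^2\big]\lesssim1/N.\tag{3.7}$$
Indeed, the edges inside $U$ factor out and can be discarded. The variance of what remains is bounded by (3.6), and its averaged squared mean by Jensen's inequality and (3.3).

Suppose now that $|V(F)|\ge r+2$. Choose $e\in F$ and apply (3.5) to $P=\operatorname{Av}[\alpha Z^{F\setminus\{e\}}\mid e]$. The terms with $|U'\setminus e|\ge2$ are $O_*(N^{-2})$. In the other terms $|U'|=r+1$, so some edge of $F\setminus(F'\cup\{e\})$ is not inside $U'$, and (3.7) applies. Therefore $\operatorname{Av}[\operatorname{Var}P]\lesssim N^{-2}$, and
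$$\operatorname{Av}[\alpha\,\mathbb EZ^F]=\operatorname{Av}\big[\operatorname{Cov}(Z_{\phi(e)},P)\big]\lesssim1/N.$$

Finally, expand $t(H,m+Z)$ over $F\subseteq H$. Noninjective maps contribute $O(1/N)$ and single edges have mean zero. The last estimate, with $\alpha=m^{\phi(H\setminus F)}$, disposes of all $F$ spanning at least $r+2$ vertices. This proves (3.4). $\square$

## 4. From correlations to edge weights

The sum in (3.4) can have order $N^{-1/2}$. We now reproduce it with deterministic edge weights, at a small cost in entropy.

**Theorem 4.1.** *Let $X$ and $m$ be as in Theorem 3.1. There is $x\in[0,1]^n$ such that*
$$\|\tau(x)-\mathbb E\tau(X)\|_\infty\lesssim1/N,\qquad N^{-r}I(x)\le N^{-r}I(m)+|I(p)|+O_*(1/N).$$

We will change each edge weight by at most $p$, so the changes must be much more strongly correlated than the coordinates of $X$. To make room for this, we select a fraction $q$ of the vertices and increase their mass by a factor $1/q$. An edge then needs to be correlated with only about $qN$ of its neighbors. Once the first-order effect of the selection is cancelled, it disturbs the densities by only $O_*(1/N)$.

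Two lemmas are needed. The first prescribes the correlations.

Consider families $\gamma=(\gamma_J)_{J\subseteq[r-1]}$ of real $N\times N$ matrices. Let $\|\gamma\|$ be the maximum of the operator norm of $\gamma_\emptyset$ and the Euclidean norms of all rows and columns of all the $\gamma_J$. Given independent Bernoulli$(q)$ variables $b_1,\dots,b_N$, define
$$\theta_{jl}=2^{r-1}\sum_J\gamma_J(j,l)^2,\qquad d_j=\Big(1+\sum_lb_l\theta_{jl}\Big)^{-1/2},$$
$$W_J(j,l)=d_j\,\gamma_J(j,l)\,b_l,\qquad M_J=q^{-1}W_J+\tfrac12\mathbf 1_{J=\emptyset}\,W_\emptyset W_\emptyset^{\mathsf T}.\tag{4.1}$$
Note that $\|W\|\le\|\gamma\|$. We write $\langle K,M\rangle=\sum_{j,l}K(j,l)M(j,l)$.

**Lemma 4.2.** *There is $C_r\geq 1$ with the following property. Let $\lambda\ge1$, $q=1/(C_r\lambda^3)$ and $\|A\|\le\lambda/2$. Then there is a family $\gamma$ with $\|\gamma\|\le\lambda$ such that*
$$\mathbb E\langle K,M_J-A_J\rangle^2\le C\lambda^{12}N^2$$
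*for every $J$ and every deterministic matrix $K$ with entries in $[-1,1]$.*

*Proof.* Let $\|\gamma\|\le\lambda$. The row and column sums of $\theta$ are at most $C\lambda^2$. Switching $b_l$ from $0$ to $1$ multiplies $d_j$ by a factor between $\max(0,1-\theta_{jl})$ and $1$. If $d_j^{\,l}$ denotes $d_j$ with $b_l$ set to $1$, it follows that
$$|(d_j^{\,l}-d_j)\gamma_J(j,l)|\le\min(1,\theta_{jl})\,\theta_{jl}^{1/2}\le\theta_{jl}.\tag{4.2}$$
Put $G(j,l)=d_j^{\,l}\gamma_\emptyset(j,l)$. By (4.2) and Schur's test, $\|G\|_{\rm op}\le C\lambda^2$. The $l$th column $G_l$ does not depend on $b_l$, and $W_\emptyset W_\emptyset^{\mathsf T}=\sum_lb_lG_lG_l^{\mathsf T}$. Hence $\mathbb EW_\emptyset W_\emptyset^{\mathsf T}=q\,\mathbb EGG^{\mathsf T}$.

Define the continuous map
$$\mathcal R(\gamma)_J=\operatorname{diag}(\mathbb Ed_j)\,\gamma_J+\tfrac12\mathbf 1_{J=\emptyset}\,\mathbb EW_\emptyset W_\emptyset^{\mathsf T}.$$
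Since $0\le1-\mathbb Ed_j\le Cq\lambda^2$, we have $\|\mathcal R(\gamma)-\gamma\|\le Cq\lambda^4\le\lambda/2$ for large $C_r$. Thus $\gamma\mapsto A+\gamma-\mathcal R(\gamma)$ maps the ball of radius $\lambda$ to itself. Brouwer's theorem gives $\gamma$ with $\mathcal R(\gamma)=A$. For this $\gamma$, (4.2) gives
$$|\mathbb E\langle K,M_J-A_J\rangle|\le\sum_{j,l}\theta_{jl}\le C\lambda^2N.$$

For the variance we use the Efron–Stein inequality. Switching $b_l$ from $0$ to $1$ rescales row $j$ of $W_J$ by a factor within $\theta_{jl}$ of $1$, and fills in column $l$. Rows and columns have $\ell^1$ norm at most $\lambda\sqrt N$. So $\langle K,q^{-1}W_J\rangle$ changes by at most $C\lambda^6\sqrt N$.

In $W_\emptyset W_\emptyset^{\mathsf T}$, the same switch rescales entry $(j,j')$ by a factor within $\theta_{jl}+\theta_{j'l}$ of $1$, and adds $G_lG_l^{\mathsf T}$. The rows of this matrix have $\ell^1$ norm at most $\lambda^2\sqrt N$. So its inner product with $K$ changes by at most $C\lambda^4\sqrt N+|(G^{\mathsf T}KG)_{ll}|$. Moreover,
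$$\sum_l(G^{\mathsf T}KG)_{ll}^2\le\|G\|_{\rm op}^4\sum_{j,l}K(j,l)^2\le C\lambda^8N^2.$$
Summing the squared changes over $l$ proves the lemma. $\square$

The second lemma restores the number of vertices. For edge weights $x$ and vertex weights $z$ on a common finite vertex set, define
$$P_a^x(z)=\sum_\phi x^{\phi(H_a)}\prod_{u\in[k]}z_{\phi(u)}\quad(1\le a\le s),\qquad P_0^x(z)=\frac1{r!}\sum_\phi I(x_{\phi([r])})\prod_{u\in[k]}z_{\phi(u)}.$$
The sums run over all maps from $[k]$ to the vertex set. At uniform vertex weights, these forms give the densities and the normalized value of $I$.

**Lemma 4.3.** *Let $x'$ be a weighted $r$-graph on $N'\ge N$ vertices, with weights in $[0,1]$. Its restriction $x$ to some set of $N$ vertices satisfies*
$$\|\tau(x)-\tau(x')\|_\infty\le C/N,\qquad |N^{-r}I(x)-N'^{-r}I(x')|\le C/N.$$

*Proof.* We use iterated rounding in the manner of Beck and Fiala [5]. Start at the uniform probability vector $z\in[0,1/N]^{N'}$.

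Suppose that at least $s+3$ coordinates lie strictly between $0$ and $1/N$. Choose $y\ne0$ supported on $s+3$ of them and orthogonal to $\mathbf 1$ and to $\nabla P_a^{x'}(z)$ for $0\le a\le s$. Choose its sign so that $\langle z,y\rangle\ge0$. Scale it so that $z+y$ stays in the box and has at least one more coordinate at an endpoint. Taylor's formula gives
$$|P^{x'}_a(z+y)-P^{x'}_a(z)|\le k^2\|y\|_1^2\le k^2(s+3)\big(|z+y|^2-|z|^2\big).$$
Replace $z$ by $z+y$ and repeat. Since $|z|^2\le1/N$ throughout, the errors sum to at most $C/N$.

At most $s+2$ interior coordinates remain, and their sum is a multiple of $1/N$. Round them to $0$ or $1/N$ while preserving that sum, at a further cost of $C/N$. The resulting vector is uniform on $N$ vertices. $\square$

*Proof of Theorem 4.1.* We may assume $N\ge Cp^{-C}$ for any required $C$, since otherwise $x=m$ suffices. Put
$$\beta=\frac1{r+2},\qquad\omega_e=\mathbf 1_{0<m_e<1}.$$

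**Step 1: the target correlations.** A *frame* of $H\in\{H_1,\dots,H_s\}$ is a set $F\subseteq H$ spanning $r+1$ vertices, together with an ordering $u_1,\dots,u_{r+1}$ of $V(F)$ such that $V(F)\setminus u_r$ and $V(F)\setminus u_{r+1}$ belong to $F$. To a frame we attach
$$J=\{c\le r-1:\ V(F)\setminus u_c\in F\},\qquad\sigma_J=\tfrac2\pi\,p^{|J|+2}\beta^{r+1}.$$
Then $|F|=|J|+2$, and $F$ occurs in exactly $n_J=(r-1)!\,(|J|+2)(|J|+1)$ frames.

For a frame, vertex weights $z$, a tuple $\mathbf i\in[N]^{r-1}$ and $j,l\in[N]$, let
$$K^z(\mathbf i,j,l)=\sum_\phi m^{\phi(H\setminus F)}\,\omega^{\phi(F)}\prod_{u\notin V(F)}z_{\phi(u)}.$$
The sum runs over maps $\phi:[k]\to[N]$ sending $(u_1,\dots,u_{r+1})$ to $(\mathbf i,j,l)$. Write $K=K^{\mathbf 1/N}$.

For $J\subseteq[r-1]$ and distinct indices, define
$$A_J^{\mathbf i}(j,l)=\frac1{n_J\sigma_J}\,\mathbb E\Big[Z_{\mathbf ij}\,Z_{\mathbf il}\prod_{c\in J}Z_{(\mathbf i\setminus i_c)jl}\Big].$$
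Set this to zero if an index is repeated. Let $\langle\cdot,\cdot\rangle_{\rm av}$ denote the average of a product over $(\mathbf i,j,l)\in[N]^{r+1}$. Since $Z_e=\omega_eZ_e$ almost surely, (3.4) becomes
$$\mathbb E\,t(H,X)=t(H,m)+\sum_{\text{frames of }H}\sigma_J\langle K,A_J\rangle_{\rm av}+O_*(1/N).\tag{4.3}$$

The matrices $A_J^{\mathbf i}$ are symmetric, and their rows have norm $O_*(1)$ by (3.3). Applied to linear polynomials, (3.1) bounds the covariance matrix of $X$ by $1/p$ in operator norm, so $\|A_\emptyset^{\mathbf i}\|_{\rm op}\lesssim1$. We may therefore apply Lemma 4.2 to every $A^{\mathbf i}$, with common values $\lambda\lesssim1$ and $q^{-1}\lesssim1$. This defines $\theta^{\mathbf i}$, $W^{\mathbf i}$ and $M^{\mathbf i}$. We use the same variables $b_l$ for all $\mathbf i$.

**Step 2: the vertex weights.** In this step, $\|\cdot\|_2$ denotes the root mean square. Let $\eta_i=b_i/q-1$. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and the vectors $\nabla P_a^m(\mathbf 1/N)$, $0\le a\le s$. Put $f=-\Pi\eta$ and $h=\beta(\eta+f)$, so that $\Pi h=0$. Define weights on $\{0,\dots,r+1\}\times[N]$ by
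$$w(0,i)=\frac{\beta(1+f_i)_+}N,\qquad w(c,i)=\frac\beta N\quad(1\le c\le r),\qquad w(r+1,i)=\frac{\beta b_i}{qN}.$$
Their marginal $\bar w_i=\sum_cw(c,i)$ satisfies
$$0\le\bar w_i-\frac{1+h_i}N\le\frac{f_i^2}N.\tag{4.4}$$

Since $\Pi$ has rank at most $s+2$, we have $\mathbb E\|f\|_2^2\lesssim1/N$. Also, for $\ell\le k$ and any deterministic function $\Gamma$ bounded by $1$,
$$\mathbb E\Big\|N^{-\ell}\sum_{i_1,\dots,i_\ell}\Gamma(\,\cdot\,,i_1,\dots,i_\ell)\,\eta_{i_1}\cdots\eta_{i_\ell}\Big\|_2^2\lesssim N^{-\ell}.$$
This holds because a term of the expanded square has mean zero unless every index occurs at least twice.

Expand $P_a^m((\mathbf 1+h)/N)$ and $K^{(\mathbf 1+h)/N}$ in powers of $h$, and then substitute $h=\beta\eta+\beta f$. Only boundedly many functions $\Gamma$ arise. Apply Cauchy–Schwarz in the variables carrying $f$, and then Markov's inequality. With probability at least $3/4$, we have $\|f\|_2^2\lesssim1/N$, and every term of degree $\ell$ in $h$ has norm $O_*(N^{-\ell/2})$.

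The linear terms of the $P_a^m$ vanish, and $\sum_ih_i=0$. Together with (4.4), this gives
$$\sum_i\bar w_i=1+O_*(1/N),\qquad P_a^m(\bar w)=P_a^m(\mathbf 1/N)+O_*(1/N),\tag{4.5}$$
as well as $\|K^{\bar w}-K\|_2\lesssim N^{-1/2}$ for every frame.

Lemma 4.2, averaged over $\mathbf i$, gives $\mathbb E|\langle K,M_J-A_J\rangle_{\rm av}|\lesssim1/N$. With probability at least $3/4$, these inner products are therefore $O_*(1/N)$ for all frames. Fix a realization of $b$ for which both events occur. The rows of $M_J^{\mathbf i}$ have Euclidean norm $O_*(1)$, so $\|M_J\|_2\lesssim N^{-1/2}$. By Cauchy–Schwarz,
$$\langle K^{\bar w},M_J\rangle_{\rm av}=\langle K,A_J\rangle_{\rm av}+O_*(1/N).\tag{4.6}$$

**Step 3: the edge weights.** We construct a random weighted $r$-graph $x'$ on $[N']$, where $N'$ will tend to infinity. Each vertex $u$ independently receives a *class* $c\in\{0,\dots,r+1\}$ and a *type* $\phi(u)\in[N]$, with probability proportional to $w(c,\phi(u))$. Each $(r-1)$-set $T$ receives a standard Gaussian vector $g_T\in\mathbb R^N$, and each $r$-set $e$ receives a standard Gaussian number $g_e$. All these choices are independent.

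Call $T=\{u_1,\dots,u_{r-1}\}$ a *base* if $u_c$ has class $c$ for each $c$, and write $\mathbf i$ for its sequence of types. We define $\xi_e\in\{-1,0,1\}$ as follows. Set $\xi_e=0$ unless the vertices of $e$ have distinct nonzero classes. If they do, there are two cases.

- If $e$ contains a vertex $u$ of class $r+1$, set $\xi_e=\operatorname{sgn}g_{e\setminus u}(\phi(u))$.
- Otherwise $e=T\cup u$, where $T$ is a base and $u$ has class $r$. Set
$$v_e(l)=\sum_JW_J^{\mathbf i}(\phi(u),l)\prod_{c\in J}\operatorname{sgn}g_{e\setminus u_c}(l),\qquad\xi_e=\operatorname{sgn}\Big(\langle v_e,g_T\rangle+\sqrt{1-|v_e|^2}\;g_e\Big).$$

In the second case $v_e(l)^2\le d_j^2\,b_l\,\theta^{\mathbf i}_{jl}$ with $j=\phi(u)$, so $|v_e|<1$. Finally, put
$$x'_e=m_{\phi(e)}+p\,\omega_{\phi(e)}\,\xi_e.$$
This lies in $[0,1]$ by Theorem 3.1(2).

**Step 4: the expected densities.** We claim that, for $H=H_a$,
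$$\mathbb E\prod_{e\in H}x'_e=P_a^m(\bar w)+\sum_{\text{frames of }H}\sigma_J\langle K^{\bar w},M_J\rangle_{\rm av}+O_*(1/N).\tag{4.7}$$
By (4.5), using $w$ without normalization costs $O_*(1/N)$. Expand the product according to the set $F\subseteq H$ of edges contributing $p\omega\xi$. The empty set gives $P_a^m(\bar w)$.

Let $F\ne\emptyset$ and fix the classes and types on $V(F)$. We may assume that every edge of $F$ has distinct nonzero classes. All vertices of $V(F)$ then have weight $O_*(1/N)$. An error is consequently negligible if its absolute value averages to $O_*(1/N)$ over uniform types on $V(F)$. In particular, tuples with a repeated type may be removed or restored, and we assume the types are distinct.

Call an edge of $F$ *main* if it contains a base, and *side* otherwise. A side edge contains vertices of both classes $r$ and $r+1$. For a main edge $T\cup u$ with $u$ of class $r+1$, let $v_{T\cup u}$ be the coordinate vector of $\phi(u)$.

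The side edges carry independent uniform signs, determined by the vectors $g_{T'}$ for which $T'$ is not a base. Conditionally on those vectors, the groups of main edges on different bases are independent. The main edges on one base carry the signs of standard Gaussians with correlations $\rho_{ee'}=\langle v_e,v_{e'}\rangle$.

The squares of these correlations are negligible. To see this, let $e'=T\cup u'$ and fix everything that determines $v_e$. If $u'$ has class $r+1$, summing $\rho_{ee'}^2$ over its type gives $|v_e|^2\le1$. If $u'$ has class $r$, the signs entering $v_{e'}$ are independent of $v_e$, and
$$\sum_{\phi(u')}\mathbb E\big[\rho_{ee'}^2\mid v_e\big]=|W^{\mathbf i}_\emptyset v_e|^2+\sum_{J\ne\emptyset}\sum_{j,l}v_e(l)^2\,W^{\mathbf i}_J(j,l)^2\le2^{r-1}\lambda^2.$$

Consider $\ell$ standard jointly Gaussian variables whose correlations are at most $\rho$ in absolute value. The expected product of their signs is zero for odd $\ell$. For $\ell=2$ it is $\frac2\pi\arcsin\rho_{12}=\frac2\pi\rho_{12}+O(\rho^2)$. For $\ell\ge4$ it is $O_\ell(\rho^2)$, because it is bounded, smooth near zero correlations, and vanishes when at most one correlation is nonzero.

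If $F$ has no main edges, its expected sign is zero. By the preceding two paragraphs, the only nonnegligible case is that $F$ has exactly two main edges, $e=T\cup u$ and $e'=T\cup u'$, on the same base. We may then replace $\xi_e\xi_{e'}$ by $\frac2\pi\rho_{ee'}$. Let $j=\phi(u)$ and $l=\phi(u')$, and let $\Xi$ be the product of the signs of the side edges of $F$. Up to interchanging $u$ and $u'$, there are three cases.

*Both vertices have class $r+1$.* Then $\rho_{ee'}=0$.

*The vertex $u$ has class $r$ and $u'$ has class $r+1$.* Then
$$\rho_{ee'}=\sum_JW^{\mathbf i}_J(j,l)\prod_{c\in J}\xi_{(e\cup e')\setminus u_c}.$$
Thus $\mathbb E\rho_{ee'}\Xi=W_J^{\mathbf i}(j,l)$ if the side edges of $F$ are exactly the sets $(e\cup e')\setminus u_c$ with $c\in J$. If there is no such $J$, the expectation is zero. The surviving class assignments correspond bijectively to frames. The weight of $u'$ turns $W_J$ into $q^{-1}W_J$.

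*Both vertices have class $r$.* Suppose that $F$ has a side edge, whose vertex of class $r+1$ has type $l'$. Only $v_e(l')v_{e'}(l')$ can contribute to $\mathbb E\rho_{ee'}\Xi$. Its absolute value is at most $(\theta^{\mathbf i}_{jl'}+\theta^{\mathbf i}_{ll'})/2$, which is negligible. If $F$ has no side edge, then $\mathbb E\rho_{ee'}$ is the $(j,l)$ entry of $W^{\mathbf i}_\emptyset(W^{\mathbf i}_\emptyset)^{\mathsf T}$. We divide this term equally between the two frames obtained by ordering $u,u'$.

These are the two terms of $M_J$ in (4.1). Their common coefficient is $\frac2\pi p^{|F|}\beta^{r+1}=\sigma_J$, and summation over the vertices outside $V(F)$ gives $K^{\bar w}$. This proves (4.7).

**Step 5: conclusion.** By (4.3) and (4.5)–(4.7),
$$\mathbb E\prod_{e\in H_a}x'_e=\mathbb E\,t(H_a,X)+O_*(1/N).$$
We also have $|I(z\pm p)-I(z)|\le|I(p)|$ on $[p,1-p]$. So (4.5) with $a=0$ gives
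$$\frac1{r!}\,\mathbb EI(x'_e)\le N^{-r}I(m)+|I(p)|+O_*(1/N).$$
Restrictions of $x'$ to disjoint vertex sets are independent. By Chebyshev's inequality, $t(H_a,x')$ and $N'^{-r}I(x')$ converge in probability to the two left-hand sides as $N'\to\infty$. Choose a realization within $1/N$ of all these limits and apply Lemma 4.3. $\square$

## 5. Application to exponential random graphs

We can now bound the conditional normalization constant.

**Theorem 5.1.** *Let $r\ge2$ and let $H_1,\dots,H_s$ be fixed $r$-graphs. There are $C,c_0>0$, depending only on these $r$-graphs, with the following property. For every $R\subseteq\mathbb R^s$, every $B$-Lipschitz $\Phi$, and all $N$ and $\Lambda$ with $C\le\Lambda\le N$,*
$$\psi_N(\Phi,R)\le\Psi_N(\Phi,R^{\Lambda/N})+\frac{B\Lambda}N+C\Lambda^{-c_0},\tag{5.1}$$
$$\Psi_N(\Phi,R)\le\psi_N(\Phi,R^{C/N})+\frac{C(1+B)}N.\tag{5.2}$$

*Remark.* Taking $\Lambda=\min\{N\delta,\sqrt{N/(1+B)}\}$ gives (1.3).

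*Remark.* For $r=2$, the theorem remains true if $\Psi_N$ is replaced by the supremum of $\Phi(\tau(W))-\frac12\iint I(W)$ over graphons $W$ satisfying the constraint. Every $x$ defines a step graphon with the same densities and the same value. Conversely, sampling many points from a graphon and applying Lemma 4.3 produces an $x$ whose densities and normalized entropy agree with those of the graphon up to $C/N$.

*Proof of the upper bound.* We may assume that the sum in (1.1) is nonempty. Cover $[0,1]^s$ by $N^s$ cubes of side $1/N$. Let $Q$ be a cube contributing most to the sum, and put
$$\mathcal A=\{y\in\{0,1\}^n:\tau(y)\in R\cap Q\}.$$
Then
$$\psi_N(\Phi,R)\le N^{-r}\big(s\log N+\log|\mathcal A|\big)+\max_{y\in\mathcal A}\Phi(\tau(y)).$$

Choose $p$ so that the factor $Cp^{-C}$ implicit in Theorem 4.1 equals $\sqrt\Lambda$. For large $\Lambda$ we have $p\le1/2$. Apply Theorems 3.1 and 4.1 to $\mathcal A$. Since $\mathbb E\tau(X)\in Q$, the resulting $x$ satisfies
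$$\|\tau(x)-\tau(y)\|_\infty\le\frac{1+\sqrt\Lambda}N\le\frac\Lambda N\qquad\text{for every }y\in\mathcal A.$$
Thus $\tau(x)\in R^{\Lambda/N}$, and the maximum above is at most $\Phi(\tau(x))+B\Lambda/N$. Furthermore,
$$N^{-r}\log|\mathcal A|\le-N^{-r}I(x)+17p+|I(p)|+\sqrt\Lambda/N.$$
Since $\Lambda\le N$, the last three terms and $sN^{-r}\log N$ total at most $C\Lambda^{-c_0}$. $\square$

*Proof of the lower bound.* We use the change of measure of [6, 18], with the variance estimated by Efron–Stein. Let $\tau(x)\in R$, and let $Y$ have the product law $\mu$ with mean $x$.

Only noninjective maps contribute to $\mathbb E\tau(Y)-\tau(x)$, so this difference is $O(1/N)$. One coordinate changes a density by $O(N^{-r})$, so each density has variance $O(N^{-r})$. Also, $\log\mu(Y)$ has mean $I(x)$ and variance $O(n)$. With probability at least $1/2$, therefore,
$$\|\tau(Y)-\tau(x)\|_\infty\le C/N,\qquad\log\mu(Y)\le I(x)+C\sqrt n.$$
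This event contains at least $\frac12\exp(-I(x)-C\sqrt n)$ points. Restrict the sum defining $\psi_N(\Phi,R^{C/N})$ to them, and take the supremum over $x$. $\square$

The next theorem shows that the scale $1/N$ cannot be improved in either direction.

**Theorem 5.2.** *Let $r=2$, and let $H_1,\dots,H_6$ be the edge, the two-star, the triangle, two disjoint edges, the path with three edges, and the four-cycle. There is $c_1>0$ such that the following hold for all large $N$, with $\delta=c_1/N$.*

1. *Some cube $Q$ of side $\delta$ contains the density vector of a graph and satisfies $\psi_N(0,Q)\ge\Psi_N(0,Q^\delta)+c_1$.*
2. *Some one-point set $R$ satisfies $\Psi_N(0,R)=N^{-2}n\log2$ and $\psi_N(0,R^\delta)=-\infty$.*

*Proof.* Let $y$ be the $N\times N$ matrix with entries $2x_{ij}-1$, including the diagonal entries $-1$. Both $N^{-3}\operatorname{tr}y^3$ and $N^{-4}\operatorname{tr}y^4$ are affine functions of $\tau(x)$, with coefficients independent of $N$.

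For $x\equiv1/2$ we have $\operatorname{tr}y^4=N$. For a simple graph, $\operatorname{tr}y^4\ge(\operatorname{tr}y^2)^2/N=N^3$. This proves (2).

For (1), fix a small $\epsilon>0$, put $a=3\epsilon/8$, and define an affine function $\Phi$ by
$$N^2\Phi(\tau(x))=\tfrac14\big(2aN^{-1/2}\operatorname{tr}y^3-a^2N^{-1}\operatorname{tr}y^4\big).$$
It is $CN$-Lipschitz. Since $\operatorname{tr}(y-aN^{-1/2}y^2)^2\ge0$, Pinsker's inequality gives
$$N^2\Phi(\tau(x))\le\tfrac14\operatorname{tr}y^2\le I(x)+n\log2+N/4.$$
Consequently
$$\Psi_N(\Phi,\mathbb R^6)\le\tfrac12\log2+o(1).\tag{5.3}$$

We construct a random graph that does better, and denote its sign matrix by $Y$. Split $[N]$ into two parts whose sizes differ by at most one. Give the crossing pairs independent uniform signs. Conditionally on these, give the pairs $ij$ inside each part independent signs with means
$$\mu_{ij}=\tanh(\epsilon N^{-1/2}S_{ij}),\qquad S_{ij}=\sum_{l\text{ in the other part}}Y_{il}Y_{jl}.$$
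There are $N^2/4+O(N)$ such pairs, and $\mathbb ES_{ij}^2=N/2+O(1)$. A sign with mean $\tanh z$ has entropy at least $\log2-z^2/2$. The entropy of the graph is therefore at least
$$n\log2-\epsilon^2N^2/16-O(N).$$

Expand $\mu_{ij}=\sum_U\hat\mu(U)\prod_{l\in U}Y_{il}Y_{jl}$ over subsets $U$ of the other part. Then $\hat\mu(\emptyset)=0$, $|\hat\mu(U)|\le\epsilon N^{-1/2}$, and $\sum_U\hat\mu(U)^2\le\epsilon^2$. A cycle of length $\ell$ inside one part has expected sign $\sum_U\hat\mu(U)^\ell$. This is $O(\epsilon^3N^{-1/2})$ for a triangle and $O(\epsilon^4/N)$ for a four-cycle.

The triangles meeting both parts contribute $6\sum_{ij}\mathbb E\mu_{ij}S_{ij}$ to $\mathbb E\operatorname{tr}Y^3$, where the sum is over unordered inside pairs. Using $\tanh z=z+O(|z|^3)$ and $\mathbb ES_{ij}^4=O(N^2)$, we obtain
$$\mathbb E\operatorname{tr}Y^3=\big(\tfrac34\epsilon+O(\epsilon^3)+o(1)\big)N^{5/2}.$$

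A four-cycle with four crossing edges has expected sign zero. Suppose it has two crossing edges. Averaging over their signs takes a mixed second difference of a product $\mu_{ij}\mu_{i'j'}$. Both $S_{ij}$ and $S_{i'j'}$ are affine in this pair of signs, with coefficients in $\{0,\pm1\}$. The result is therefore $O(\epsilon^2/N)$.

The closed walks $(i,j,i',j')$ with $i=i'$ or $j=j'$ contribute $2N^3-N^2$ to $\operatorname{tr}Y^4$. Apart from $O(N^2)$ walks, the other degenerate ones are triangles with a loop, whose total expectation is $O(N^{5/2})$. Hence
$$\mathbb E\operatorname{tr}Y^4=\big(2+O(\epsilon^2)+o(1)\big)N^3.$$

The Gibbs variational principle now gives
$$\psi_N(\Phi,\mathbb R^6)\ge\tfrac12\log2+\Big(\frac9{128}-\frac1{16}\Big)\epsilon^2-O(\epsilon^4)-o(1).$$
For small fixed $\epsilon$ and large $N$, this exceeds the bound (5.3) by at least $\epsilon^2/200$.

Cover $[0,1]^6$ by polynomially many cubes of side $\delta$. Let $Q$, with center $z$, be one that contributes most to $\psi_N(\Phi,\mathbb R^6)$. Since $\Phi$ varies by at most $Cc_1$ on $Q^\delta$,
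$$\psi_N(0,Q)+\Phi(z)\ge\psi_N(\Phi,\mathbb R^6)-Cc_1-o(1),$$
$$\Psi_N(0,Q^\delta)+\Phi(z)\le\Psi_N(\Phi,\mathbb R^6)+Cc_1.$$
Taking $c_1$ sufficiently small in terms of $\epsilon$ proves (1). $\square$

*Remark.* The same example shows that $B=o(N)$ in (1.3) cannot be weakened to $B=O(N)$. We have not optimized the exponent $c_0$, and we do not know whether the term $C\Lambda^{-c_0}$ in (5.1) can be replaced by $o(1)$ when $\Lambda$ is a sufficiently large constant.
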